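\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\opn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sx}{\mathsf x}

\title{A short proof of the asymptotic expansion\\
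of high-dimensional bootstrap coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the largest coordinate of a sum of $n$ independent random vectors in
$\R^d$ with Stein kernels, Koike obtained an asymptotic expansion of the wild
bootstrap coverage probability that remains valid when $d$ far exceeds $n$.
We give a short, self-contained proof of this theorem under the same
assumptions. One interpolation argument covers both the statistic with its
random critical value and the bootstrap statistic. The bootstrap quantile is
then located by a single Newton step. The proof also sharpens the theorem:
the remainder is $O(n^{-1}\log^3(dn)\log n)$, without the original factor
involving the variance of the Gaussian maximum.
\end{abstract}

\section{Introduction}

Consider independent mean-zero observations $X_1,\dots,X_n$ in $\R^d$, with
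sample mean $\bar X$. Take i.i.d.\ weights $w_1,\dots,w_n$ of mean $0$ and
variance $1$, independent of the observations, and put
\[
S_n:=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad
S_n^*:=\frac1{\sqrt n}\sum_{i=1}^nw_i(X_i-\bar X).
\]
The wild bootstrap test compares $T_n:=\max_jS_{n,j}$ with
$\hat c_{1-\alpha}$, the conditional $(1-\alpha)$-quantile of
$T_n^*:=\max_jS^*_{n,j}$. Since the work of Chernozhukov, Chetverikov and
Kato \cite{CCK13}, it has been known that $P(T_n\ge\hat c_{1-\alpha})$ can be
close to $\alpha$ even if $\log d$ grows like a power of $n$. The underlying
Gaussian and bootstrap approximations were sharpened in
\cite{DZ20,CCKK22,FK21,CCK23}, among others. For non-degenerate covariance
matrices, their errors are of order $n^{-1/2}$ up to logarithmic factors.

Koike \cite[Theorem 2.3]{Ko} identified the $n^{-1/2}$ term of
$P(T_n\ge\hat c_{1-\alpha})-\alpha$ for observations and weights with Stein
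kernels. His formula explains why matching third moments can make the
bootstrap second-order accurate in high dimensions. Song and Feng \cite{SF26}
carried this theory over to the $k$-th largest coordinate. Further expansions
were obtained under Cram\'er-type conditions by Das \cite{Das26}, for
self-normalized sums with two-sided spectral bounds, and by Jirak and Peer
\cite{JP27}, for polynomially many weakly dependent coordinates. We know of
no proof of Koike's theorem under its own hypotheses other than the original
one.

That proof is long. It first derives Edgeworth expansions from a
decomposition into nine multiple integrals for vectors with approximate Stein
kernels, a smoothing inequality for signed measures and a higher-order
anti-concentration inequality \cite[Lemmas 4.1--4.3]{Ko}. It then derives two
Cornish--Fisher expansions from an isoperimetric-type inequality for Gaussian
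maxima \cite[Section 5.1]{Ko}. This second stage brings the variance of the
Gaussian maximum into the error bound.

Our purpose is to prove the theorem without these tools. As in
\cite[Section 3.5]{Ha92} and \cite{Ko}, we move the random part of the
critical value, a quadratic form in the data, into the statistic. Three
observations then shorten the argument.

First, we use a Gaussian interpolation that multiplies the linear part of the
statistic by $\theta$ and the quadratic part by $\theta^2$. Along this path
the Stein identity has the same form with or without the quadratic part, and
the Edgeworth expansion reduces to the three identities \eqref{eq:three}.
Second, the critical value involves the derivatives of the Gaussian
distribution function only through their \emph{ratios} to the density of the
Gaussian maximum. These ratios can be bounded directly by log-concavity
(Lemma \ref{lem:ratio}). This removes the variance factor, and all moment
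estimates reduce to counting powers. Third, only distribution functions of
maxima are needed, so smoothing can be undone by monotonicity.

Several ingredients come from earlier work. Fang and Koike \cite{FK21}
combined Stein kernels with Gaussian smoothing to obtain nearly optimal
first-order bounds. Iterating the Stein identity to reach the next order is
the method of Fang and Liu \cite{FL22} and Koike \cite{Ko}, and the chain
rule computation in Lemma \ref{lem:one} is a parametrized version of the one
in \cite[Lemma 5.4]{Ko}. Log-concavity of the distribution function of the
Gaussian maximum is also used in \cite[Appendix C]{Ko}. The Gaussian
derivative bound in Lemma \ref{lem:gauss} goes back, in its uniform form, to
\cite{Be90,AHT98,FK21}. A localized form for rectangles was proved by Aronow
and Lopatto \cite[Lemma 3.1]{AL26}, also by comparing products factor by
factor. Lemma \ref{lem:moment} is a known moment inequality; see
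\cite{HMO97,La97}. We include proofs of both lemmas, so that the only result
we quote beyond textbook facts is Pr\'ekopa's theorem \cite{Pr73}. The
expansions over general rectangles and the double bootstrap theorem of
\cite{Ko} are neither used nor reproved here.

Section \ref{sec:main} states two Edgeworth expansions and the coverage
theorem. The expansions are proved in Section \ref{sec:proof-edge} and the
coverage theorem in Section \ref{sec:proof-cov}. The two auxiliary
inequalities are proved in the appendix.

\paragraph{Notation}
As in \cite{Ko}, we take $n,d\ge3$. We write
\[
\ell:=\log(dn),\qquad \delta:=\sqrt{\ell^3/n},\qquad \Delta:=\delta^2\log n .
\]
The all-ones vector is $\one\in\R^d$, and $x^\vee:=\max_jx_j$. For arrays
$U,V\in(\R^d)^{\otimes r}$, $\langle U,V\rangle$ is the entrywise inner
product, while $\|V\|_1$ and $\|V\|_\infty$ are the sum and the maximum of
the absolute entries. We put $\ol{X^r}:=n^{-1}\sum_iX_i^{\otimes r}$. The
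array of $r$-th partial derivatives of $h$ is $\nabla^rh$, and $C_b^r$
consists of the $C^r$ functions that are bounded together with their
derivatives up to order $r$. The standard normal density and distribution
function are $\phi$ and $\Phi$, and $\phi_\Sigma$ is the density of
$N(0,\Sigma)$. For a random variable $\eta$, let
$\|\eta\|_{\psi_a}:=\inf\{t>0:\E\exp((|\eta|/t)^a)\le2\}$. Probability and
expectation given the data are $P^*$ and $\E^*$. Finally,
$\hat F(t):=P^*(T_n^*\le t)$ and $\hat c_p:=\inf\{t:\hat F(t)\ge p\}$.

\section{Main results}\label{sec:main}

Let $\Sigma$ be the covariance matrix of $S_n$, and suppose that its smallest
eigenvalue $\sigma_*^2$ is positive. Let $Z\sim N(0,\Sigma)$ have
distribution function $G:\R^d\to(0,1)$. Then $Z^\vee$ has distribution
function $F(t):=G(t\one)$, a smooth positive density $f:=F'$, and quantiles
$c_p^G:=F^{-1}(p)$. Set $\gamma:=\E[w_1^3]$ and
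\[
\Psi_r(t):=\nabla^rG(t\one)=\int_{(-\infty,t]^d}\nabla^r\phi_\Sigma(z)\,dz,
\qquad K:=\frac{\E[\ol{X^3}]}{\sqrt n},\qquad
Q(t):=-\frac16\langle K,\Psi_3(t)\rangle .
\]

\subsection{Edgeworth expansions for maxima}\label{sec:edge}

\begin{definition}[Stein kernel]
A Stein kernel of a centered random vector $\xi$ is a measurable
matrix-valued map $\tau$ such that $\tau(\xi)$ is integrable and
$\E[\xi\cdot\nabla h(\xi)]=\E\langle\tau(\xi),\nabla^2h(\xi)\rangle$ for all
$h\in C_b^2$.
\end{definition}

We work under the following assumptions of \cite{Ko}.
\begin{itemize}
\item[(X)] Each $X_i$ has a Stein kernel $\tau_i^X$. There are constants
$b,\lambda>0$ with $b/\sigma_*\le\lambda$ such that
$\|X_{ij}\|_{\psi_1}\le b$ and $\|\tau^X_{i,jk}(X_i)\|_{\psi_{1/2}}\le b^2$
for all $i,j,k$.
\item[(W)] Either $w_1$ has a Stein kernel $\tau^*$ with $|w_1|\le b_w$ and
$|\tau^*(w_1)|\le b_w^2$ for some $b_w\ge1$, or $w_1\sim N(0,1)$. In the
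latter case put $\tau^*\equiv1$ and $b_w=1$.
\end{itemize}

The first expansion allows a quadratic perturbation of $T_n$.

\begin{theorem}[Edgeworth expansion for perturbed $T_n$]\label{thm:data}
Assume {\rm(X)} and $\delta\le1$. Let $M$ be a symmetric $d\times d$ matrix
with $\|M\|_1\le\kappa\sqrt\ell/\sigma_*$. Then, for all $t\in\R$,
\[
\left|P\bigl(T_n+\langle M,\ol{X^2}-\Sigma\rangle\le t\bigr)
-F(t)-Q(t)-\langle K\otimes\one,M\otimes\Psi_2(t)\rangle\right|\le C\Delta,
\]
where $C$ depends only on $\lambda$ and $\kappa$.
\end{theorem}

\begin{theorem}[Edgeworth expansion for $T_n^*$]\label{thm:boot}
Assume {\rm(X)}, {\rm(W)} and $\delta\le1$. Put
$\hat Q(t):=\frac12\langle\ol{X^2}-\Sigma,\Psi_2(t)\rangle+\gamma Q(t)$.
On an event $\mathcal E$ of probability at least $1-C/n$,
\[
\sup_{t\in\R}|\hat F(t)-F(t)-\hat Q(t)|\le C\Delta
\qquad\text{and}\qquad
\|\ol{X^2}-\Sigma\|_\infty\le C\sigma_*^2\,\delta/\ell,
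\]
where $C$ depends only on $\lambda$ and $b_w$.
\end{theorem}

\subsection{Expansion of the coverage probability}\label{sec:cov}

The dependence between $T_n$ and its critical value contributes the term
\[
R(t):=\frac{\langle K\otimes\one,\Psi_2(t)^{\otimes2}\rangle}{2f(t)} .
\]

\begin{theorem}[Bootstrap coverage probability]\label{thm:cov}
Assume {\rm(X)} and {\rm(W)}, and let $\eps\in(0,1/2)$. There is a constant
$C$, depending only on $\lambda$, $\eps$ and $b_w$, such that
\begin{equation}\label{eq:cov}
\sup_{\eps<\alpha<1-\eps}\left|P(T_n\ge\hat c_{1-\alpha})
-\bigl(\alpha-(1-\gamma)Q(c^G_{1-\alpha})-R(c^G_{1-\alpha})\bigr)\right|
\le C\,\frac{\log^3(dn)}{n}\log n .
\end{equation}
\end{theorem}

In the notation of \cite{Ko}, $Q=Q_n$ and
$R(c^G_{1-\alpha})=\E[R_n(\alpha)]$. The next statement is therefore
\cite[Theorem 2.3]{Ko}, without its restrictions on the growth of $d$.

\begin{corollary}[Koike's theorem]\label{cor:koike}
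Let $\varsigma_d:=\sqrt{\Var[Z^\vee]\log d}$. Under the assumptions of
Theorem \ref{thm:cov}, the left side of \eqref{eq:cov} is at most
\[
C\,\frac{\varsigma_d^3}{\sigma_*^3}\,\frac{\log^3(dn)}{n}\log n,
\]
where $C$ depends only on $\lambda$, $\eps$ and $b_w$.
\end{corollary}

\begin{rmk}[The variance factor]
If $\Sigma=\rho\one^{\otimes2}+(1-\rho)I_d$ with a fixed $\rho\in(0,1)$, then
$\Var[Z^\vee]\ge\rho$. In this case \eqref{eq:cov} improves the bound of
Corollary \ref{cor:koike} by a factor of order $\log^{3/2}d$.
\end{rmk}

\begin{rmk}[Proof strategy]
By Theorem \ref{thm:boot}, the Newton step $\hat t=t-\hat Q(t)/f(t)$
satisfies $\hat F(\hat t)=F(t)+O(\Delta)$. Hence the bootstrap quantile lies
between two points of this form. The probability of $\{T_n\le\hat t\}$ is
given by Theorem \ref{thm:data} with $M=\Psi_2(t)/(2f(t))$.
\end{rmk}

\section{Proofs for Section \ref{sec:edge}}\label{sec:proof-edge}

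All the statements are invariant under rescaling the data, so from now on
$\sigma_*=1$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on
the parameters named in the result being proved. We use the standard bound
$\|\eta\|_{L^p}\lesssim p^k\|\eta\|_{\psi_{1/k}}$ for $k=1,2$ and $p\ge1$.
Together with the Gaussian maximal inequality, it shows that under (X)
\begin{equation}\label{eq:basic}
\|\Sigma\|_\infty\lesssim1,\qquad \|K\|_\infty\lesssim n^{-1/2},\qquad
\E\|Z\|_\infty\lesssim\sqrt\ell .
\end{equation}

\subsection{A general error bound via interpolation}

For $V\in(\R^d)^{\otimes r}$ write $\partial_V:=\langle V,\nabla^r\rangle$.
An \emph{operator} of order at most $m$ is a sum
$\sP=\sum_{r=0}^m\partial_{V_r}$; only $m\le5$ will occur. We take the arrays
$V_r$ symmetric, which determines them uniquely, and set
\[
\opn{\sP}:=\sum_{r=0}^m\ell^{r/2}\|V_r\|_\infty .
\]
Operators commute. The norm is submultiplicative, because
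$\partial_U\partial_V=\partial_{U\otimes V}$ and symmetrization does not
increase $\|\cdot\|_\infty$. The coefficients $V_r$ may be random, but they
never depend on the variable of differentiation: $\sP g(Y)$ is the function
$\sP g$ evaluated at $Y$.

For a threshold $t\in\R$ and $0<v\le2$, let
\[
g_v(y):=P\bigl((y+\sqrt vZ)^\vee\le t\bigr)=G\bigl((t\one-y)/\sqrt v\bigr).
\]
Note that $\nabla^rg_1(0)=(-1)^r\Psi_r(t)$. The heat equation and
Lemma \ref{lem:gauss} with $u=\ell$ give, for $\sP$ of order at most $m$,
\begin{equation}\label{eq:heat}
\frac{\partial g_v}{\partial v}=\frac12\partial_\Sigma g_v,\qquad
\sup_{y}|\sP g_v(y)|\lesssim v^{-m/2}\opn{\sP}.
\end{equation}

In this subsection, $(\xi_i,\tau_i)$, $i=1,\dots,n$, are independent pairs,
each made of a centered random vector and a symmetric random matrix. We
assume that all their moments are finite and that
\begin{equation}\label{eq:stein}
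\E[\xi_i\cdot\nabla h(\xi_i)]=\E\langle\tau_i,\nabla^2h(\xi_i)\rangle
\qquad(h\in C_b^2).
\end{equation}
By a smooth cutoff and dominated convergence, \eqref{eq:stein} extends to
smooth $h$ whose derivatives grow at most polynomially. Quadratic $h$ give
$\E\tau_i=\Sigma_i:=\E[\xi_i^{\otimes2}]$.

Fix a symmetric matrix $M$. For $\theta\in[0,1]$ define
\begin{align}
Y_i&:=\theta\xi_i+\theta^2\langle M,\xi_i^{\otimes2}-\Sigma_i\rangle\one,
\notag\\
\sA_i&:=\partial_{\tau_i}+2\langle M,\tau_i-\Sigma_i\rangle\partial_\one
+4\theta\,\partial_{\tau_iM\xi_i}\partial_\one
+4\theta^2\langle\tau_i,(M\xi_i)^{\otimes2}\rangle\partial_\one^2,
\label{eq:Ai}\\
\sB_i&:=\dot\sA_i+(\sA_i-\partial_{\Sigma_i})(\partial_{\dot Y_i}-\theta\sA_i).
\label{eq:Bi}
\end{align}
A dot denotes $d/d\theta$, and we display the argument $\theta$ only when
needed. Put
\[
Y:=\sum_iY_i,\quad \sA:=\sum_i\sA_i-\partial_\Sigma,\quad \sB:=\sum_i\sB_i,
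\quad \sA_0:=\E[\sA(0)],\quad \sB_0:=\E[\sB(0)].
\]

\begin{lemma}\label{lem:one}
For $g\in C_b^\infty$, $\theta\in[0,1]$ and $i=1,\dots,n$,
\begin{equation}\label{eq:one}
\E[\partial_{\dot Y_i}g(Y_i)]=\theta\E[\sA_ig(Y_i)].
\end{equation}
Moreover, with $\mu:=\sum_i\E[\langle M,\xi_i^{\otimes2}\rangle\xi_i]$,
\begin{equation}\label{eq:A0B0}
\sA_0=\sum_i\partial_{\Sigma_i}-\partial_\Sigma,\qquad
\sB_0=\frac12\sum_i\E[\partial_{\xi_i}^3]+3\partial_\mu\partial_\one .
\end{equation}
\end{lemma}

\begin{proof}
Let $h(x)=g(\theta x+\theta^2\langle M,x^{\otimes2}-\Sigma_i\rangle\one)$.
The chain rule gives
\begin{align*}
\xi_i\cdot\nabla h(\xi_i)
&=\bigl(\theta\,\partial_{\dot Y_i}
+2\theta^2\langle M,\Sigma_i\rangle\partial_\one\bigr)g(Y_i),\\
\langle\tau_i,\nabla^2h(\xi_i)\rangle
&=\bigl(\theta^2\sA_i
+2\theta^2\langle M,\Sigma_i\rangle\partial_\one\bigr)g(Y_i).
\end{align*}
So \eqref{eq:one} is \eqref{eq:stein} when $\theta>0$, and both of its sides
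vanish when $\theta=0$. The formula for $\sA_0$ follows from
$\E\tau_i=\Sigma_i$. Since $\E\xi_i=0$,
\[
\E[\sB_i(0)]=\E[\partial_{\tau_i}\partial_{\xi_i}]+\partial_{\nu_i}\partial_\one,
\qquad \nu_i:=\E[4\tau_iM\xi_i+2\langle M,\tau_i\rangle\xi_i].
\]
Apply \eqref{eq:stein} to $(a\cdot x)^3$ and to
$(a\cdot x)\langle M,x^{\otimes2}\rangle$ for all $a\in\R^d$. The first choice
gives $\E[\partial_{\tau_i}\partial_{\xi_i}]=\frac12\E[\partial_{\xi_i}^3]$,
and the second gives $\nu_i=3\E[\langle M,\xi_i^{\otimes2}\rangle\xi_i]$.
\end{proof}

\begin{proposition}[General error bound]\label{prop:general}
Suppose that $\delta\le1$ and that, for all $\theta\in[0,1]$,
\begin{equation}\label{eq:cond}
\E\bigl[\opn{\sA}^2\bigr]+\E\opn{\sB-\sB_0}+\opn{\sB_0}^2\le C_0\delta^2 .
\end{equation}
Put $\Xi(t):=(1+\frac12\sA_0+\frac13\sB_0)g_1(0)$. Then
$\sup_t|P(Y(1)^\vee\le t)-\Xi(t)|\le C\Delta$, where $C$ depends only on
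$C_0$ and $\lambda$.
\end{proposition}

\begin{proof}
Let $s=n^{-4}$ and $v=1+s-\theta^2$. For a random operator $\sP$, possibly
depending on $\theta$, write $[\sP]_\theta:=\E[\sP g_v(Y)]$. Since $v\ge s$,
the derivatives of $g_v$ are bounded and we may differentiate under the
expectation. By \eqref{eq:heat},
\[
\frac d{d\theta}g_v(Y)
=\Bigl(\sum_j\partial_{\dot Y_j}-\theta\partial_\Sigma\Bigr)g_v(Y),
\]
and the same holds for each spatial derivative of $g_v$. If $\sP$ depends
only on the pairs other than $(\xi_j,\tau_j)$, conditioning on them and using
\eqref{eq:one} gives $[\sP\partial_{\dot Y_j}]_\theta=\theta[\sP\sA_j]_\theta$.
For a fixed non-random $\sP$ this applies to every $j$, and for
$\sP=\sA_i-\partial_{\Sigma_i}$ it applies to every $j\ne i$. In these two
cases we get, respectively,
\[
\frac d{d\theta}[\sP]_\theta=\theta[\sP\sA]_\theta,\qquad
\frac d{d\theta}[\sA_i-\partial_{\Sigma_i}]_\theta
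=[\sB_i+\theta(\sA_i-\partial_{\Sigma_i})\sA]_\theta .
\]
Because $\sA=\sA_0+\sum_i(\sA_i-\partial_{\Sigma_i})$, it follows that
\begin{equation}\label{eq:three}
\frac d{d\theta}[1]_\theta=\theta[\sA]_\theta,\qquad
\frac d{d\theta}[\sA]_\theta=[\sB+\theta\sA^2]_\theta,\qquad
\frac d{d\theta}[\sB_0]_\theta=\theta[\sB_0\sA]_\theta .
\end{equation}

The operators $\sB-\sB_0+\theta\sA^2$ and $\sB_0\sA$ have orders at most $4$
and $5$. Their expected norms are $O(\delta^2)$ by \eqref{eq:cond}. Hence
\eqref{eq:heat} and $v\ge1+s-\theta$ give
\[
\frac d{d\theta}[\sA]_\theta-[\sB_0]_0
=[\sB-\sB_0+\theta\sA^2]_\theta+\int_0^\theta u[\sB_0\sA]_u\,du
=O\Bigl(\frac{\delta^2}{(1+s-\theta)^2}\Bigr).
\]
As $Y(0)=0$, we have $[\sA]_0=[\sA_0]_0$, and integration yields
$[\sA]_\theta=[\sA_0]_0+\theta[\sB_0]_0+O(\delta^2/(1+s-\theta))$. Multiply
by $\theta$ and integrate over $[0,1]$. With
$\sP:=1+\frac12\sA_0+\frac13\sB_0$, the result is
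\[
[1]_1=\sP g_{1+s}(0)+O\bigl(\delta^2\log(1+1/s)\bigr)
=\sP g_{1+s}(0)+O(\Delta).
\]

It remains to remove $s$. By \eqref{eq:cond} and \eqref{eq:basic},
$\opn{\sP}\lesssim1$ and $\opn{\partial_\Sigma}\lesssim\ell$. So
\eqref{eq:heat} gives $\sP g_{1+s}(0)=\Xi(t)+O(s\ell)$ and
$|\Xi'(t)|=|\sP\partial_\one g_1(0)|\lesssim\sqrt\ell$. Taking $Z$
independent of $Y$, we have shown that
\[
J(t):=P\bigl((Y(1)+n^{-2}Z)^\vee\le t\bigr)=[1]_1=\Xi(t)+O(\Delta)
\]
uniformly in $t$. Finally,
\[
J(t-1/n)-P(\|Z\|_\infty>n)\le P(Y(1)^\vee\le t)\le J(t+1/n)+P(\|Z\|_\infty>n).
\]
Both $P(\|Z\|_\infty>n)$ and $|\Xi(t\pm1/n)-\Xi(t)|$ are
$O(\sqrt\ell/n)=O(\Delta)$, which proves the claim.
\end{proof}

\subsection{Moment bounds for random operators}

For a random operator $\sP$, write $\sP\prec a$ if, for every $q\ge1$, the
$L^{q\ell}$ norm of $\opn{\sP}$ is at most $C_qa$. Here $C_q$ may depend on
$q$ as well as on the usual parameters, and scalars count as operators of
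order zero. Such bounds can be added, multiplied and passed through $\E^*$,
by the Minkowski, Cauchy--Schwarz and Jensen inequalities. By Markov's
inequality, $\sP\prec a$ implies
\begin{equation}\label{eq:markov}
P(\opn{\sP}>eC_1a)\le e^{-\ell}\le1/n .
\end{equation}

Say that $\sP=\sum_r\partial_{V_r}$ has \emph{grade} $k$ if every entry
$\eta$ of every array $\ell^{r/2}V_r$ satisfies
\[
\|\eta\|_{L^p}\lesssim\bigl(p\sqrt{\ell/n}\bigr)^k\qquad\text{for all }p\ge1 .
\]
By the Cauchy--Schwarz inequality, grades add when operators are multiplied.

\begin{lemma}\label{lem:grade}
Let $\delta\le1$, and let $\sS$ be a sum of $n$ independent operators of a
fixed grade $k$. Then the following bounds hold:
\[
\begin{array}{r|cccc}
 & k=1 & k=2 & k=3 & k\ge4\\ \hline
\opn{\E\sS}\lesssim & \sqrt{n\ell} & \ell & \delta & \delta^2\\
\sS-\E\sS\prec & \ell & \delta & \delta^2 & \delta^2
\end{array}
\]
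\end{lemma}

\begin{proof}
Since $\sqrt{\ell/n}=\delta/\ell$, we have
$\opn{\E\sS}\lesssim n(\delta/\ell)^k=\ell(\delta/\ell)^{k-2}$. For
$p=q\ell$, the $L^p$ norm of a maximum of $d^r$ variables is at most
$d^{r/p}\le e^r$ times the largest of their $L^p$ norms. So
Lemma \ref{lem:moment} gives
\[
\sS-\E\sS\prec(\delta/\ell)^k(\sqrt{n\ell}+\ell^k)
=\ell(\delta/\ell)^{k-1}+\delta^k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:data}}

Let $\xi_i=X_i/\sqrt n$, and let $\tau_i$ be the symmetric part of
$\tau_i^X(X_i)/n$. Then \eqref{eq:stein} holds and
$Y(1)^\vee=T_n+\langle M,\ol{X^2}-\Sigma\rangle$. By \eqref{eq:A0B0},
$\sA_0=0$ and
\[
\Xi(t)=\bigl(1+\tfrac16\partial_K+\partial_\mu\partial_\one\bigr)g_1(0)
=F(t)+Q(t)+\langle K\otimes\one,M\otimes\Psi_2(t)\rangle .
\]
So it suffices to check \eqref{eq:cond}.

The entries of $\xi_i$ have $L^p$ norm $O(p/\sqrt n)$, and those of $\tau_i$
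and $\Sigma_i$ have $L^p$ norm $O(p^2/n)$. Each derivative contributes a
factor $\sqrt\ell$, and each occurrence of $M$ contributes a factor
$\|M\|_1\lesssim\sqrt\ell$ by Minkowski's inequality. Thus
$\partial_{\Sigma_i}$ has grade $2$, the four terms of \eqref{eq:Ai} have
grades $2,2,3,4$, and the two terms of
\[
\partial_{\dot Y_i}=\partial_{\xi_i}
+2\theta\langle M,\xi_i^{\otimes2}-\Sigma_i\rangle\partial_\one
\]
have grades $1,2$. By \eqref{eq:Ai} and \eqref{eq:Bi}, the coefficient of
$\theta^j$ therefore has grade $j+2$ in $\sA_i$ and grade $j+3$ in $\sB_i$.
Apply Lemma \ref{lem:grade} to each coefficient and recall that
$\E[\sA(0)]=0$. Uniformly in $\theta$, we obtain
\[
\sA\prec\delta,\qquad \sB-\sB_0\prec\delta^2,\qquad \opn{\sB_0}\lesssim\delta .
\]
This gives \eqref{eq:cond}.\qed

\subsection{Proof of Theorem \ref{thm:boot}}

Put $u_i:=\tau^*(w_i)$. In both cases of (W), $u_i$ and $(u_i-1)w_i$ are
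bounded by $2b_w^3$. The Stein identity for $x^2$ and $x^3$ gives $\E u_i=1$
and $\E[(u_i-1)w_i]=\gamma/2$. Conditionally on the data, we use
Proposition \ref{prop:general} with
\[
\xi_i=w_i(X_i-\bar X)/\sqrt n,\qquad \tau_i=u_i(X_i-\bar X)^{\otimes2}/n,
\qquad M=0 .
\]
The chain rule gives \eqref{eq:stein}, and $Y(1)=S_n^*$. Let
$\sx_i:=\partial_{X_i/\sqrt n}$ and $\bar\sx:=n^{-1}\sum_i\sx_i$. Then
\[
\sA=\sum_iu_i(\sx_i-\bar\sx)^2-\partial_\Sigma,\qquad
\sB=\sum_i(u_i-1)\bigl\{w_i(\sx_i-\bar\sx)^3-\theta u_i(\sx_i-\bar\sx)^4\bigr\},
\]
while $\sA_0=\E^*\sA$ and $\sB_0=\E^*[\sB(0)]$.

We estimate these operators under the joint law of the data and the weights.
Let $a_i$ be a function of $w_i$ with $|a_i|\lesssim1$. For $j\ge1$, the
operators $a_i\sx_i^j$ are independent over $i$ and have grade $j$, and they
are centered if $j=1$. Lemma \ref{lem:grade} gives
$\sum_ia_i\sx_i^j\prec\ell$, and in particular $\bar\sx\prec\ell/n$. Since
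also $|\sum_ia_i|\lesssim n$, for $k=2,3,4$ we have
\begin{equation}\label{eq:center}
\sum_ia_i(\sx_i-\bar\sx)^k-\sum_ia_i\sx_i^k
=\sum_{m=1}^k\binom km(-\bar\sx)^m\sum_ia_i\sx_i^{k-m}
\prec\frac{\ell^2}n\le\delta^2 .
\end{equation}
We may thus drop $\bar\sx$ from $\sA$ and $\sB$. As
$\sum_i\E\sx_i^2=\partial_\Sigma$ and $\sum_i\E\sx_i^3=\partial_K$,
Lemma \ref{lem:grade} shows that $\sA\prec\delta$ and
$\sup_\theta\opn{\sB-\frac\gamma2\partial_K}\prec\delta^2$. Applying $\E^*$,
and using also the case $a_i=1$, $k=2$ of \eqref{eq:center}, we find
\begin{gather*}
\E^*\bigl[\opn{\sA}^2\bigr]\prec\delta^2,\qquad
\E^*\sup_\theta\opn{\sB-\tfrac\gamma2\partial_K}\prec\delta^2,\\
\sA_0-\partial_{\ol{X^2}-\Sigma}\prec\delta^2,\qquad
\partial_{\ol{X^2}-\Sigma}\prec\delta .
\end{gather*}

By \eqref{eq:markov}, these four bounds hold pointwise, up to constants, on
an event $\mathcal E$ that depends on the data and has probability
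$1-O(1/n)$. The last one is the asserted bound on $\ol{X^2}-\Sigma$. The
second implies $\opn{\sB_0-\frac\gamma2\partial_K}\lesssim\delta^2$. Since
$\opn{\partial_K}\lesssim\delta$, condition \eqref{eq:cond} holds on
$\mathcal E$ with $\E^*$ in place of $\E$. Proposition \ref{prop:general} and
\eqref{eq:heat} now give, on $\mathcal E$ and for all $t$,
\[
\hat F(t)=\bigl(1+\tfrac12\partial_{\ol{X^2}-\Sigma}
+\tfrac\gamma6\partial_K\bigr)g_1(0)+O(\Delta)=F(t)+\hat Q(t)+O(\Delta).
\]
This proves the theorem.\qed

\section{Proofs for Section \ref{sec:cov}}\label{sec:proof-cov}

\subsection{Gaussian derivatives at central quantiles}

Let $I:=\{t:\eps/2\le F(t)\le1-\eps/2\}$.

\begin{lemma}\label{lem:ratio}
Assume {\rm(X)}. For $1\le r\le4$, with constants depending only on
$\lambda$ and $\eps$,
\[
\|\Psi_r(t)\|_1\lesssim\ell^{r/2}\quad(t\in\R),\qquad
\|\Psi_r(t)\|_1\lesssim\ell^{(r-1)/2}f(t)\quad(t\in I).
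\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:gauss} with $u=\ell$ states that
\begin{equation}\label{eq:local}
\|\Psi_r(t)\|_1\lesssim\ell^{r/2}\bigl\{F(t+\ell^{-1/2})-F(t)+e^{-\ell}\bigr\},
\end{equation}
which gives the first bound. Pr\'ekopa's theorem \cite[Theorem 6]{Pr73} says
that $t\mapsto\int\varphi(t,z)\,dz$ is log-concave whenever $\varphi$ is
log-concave on $\R\times\R^d$. Taking
$\varphi(t,z)=1_{\{z^\vee\le t\}}\phi_\Sigma(z)$ shows that $f/F$ is
non-increasing. For $t\in I$ and $t'\ge t$, it follows that
$f(t')\le f(t')/F(t')\le2f(t)/\eps$. Hence
\begin{equation}\label{eq:increment}
F(t+y)-F(t)\le2yf(t)/\eps\qquad(t\in I,\ y\ge0).
\end{equation}
By \eqref{eq:basic} and Markov's inequality, $P(|Z^\vee|>y_0)\le\eps/4$ for
some $y_0\lesssim\sqrt\ell$. Every $t\in I$ then satisfies $t\ge-y_0$, and so
$F(t+2y_0)-F(t)\ge\eps/4$. Thus \eqref{eq:increment} yields
$f(t)\gtrsim\ell^{-1/2}$, whence
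$e^{-\ell}\le\ell^{-1}\lesssim\ell^{-1/2}f(t)$. Insert this bound, and
\eqref{eq:increment} with $y=\ell^{-1/2}$, into \eqref{eq:local}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}

We repeatedly combine Lemma \ref{lem:ratio} with the bounds
\[
\|\Psi_r'\|_1\le\|\Psi_{r+1}\|_1,\quad f\le\|\Psi_1\|_1,\quad
|f'|\le\|\Psi_2\|_1,\quad \|K\|_\infty\lesssim\delta\ell^{-3/2},\quad
|\gamma|\le b_w .
\]
On $I$ they give $|Q|+|R|\lesssim\delta$, $|Q'|\lesssim\delta f$ and
\[
|R'|\le\|K\|_\infty\Bigl(\frac{\|\Psi_2\|_1\|\Psi_3\|_1}{f}
+\frac{\|\Psi_2\|_1^3}{2f^2}\Bigr)\lesssim\delta f .
\]
So the function $H:=(1-\gamma)Q+R$ satisfies
\begin{equation}\label{eq:H}
|H(t)|\lesssim\delta,\qquad |H(t)-H(t')|\lesssim\delta\,|F(t)-F(t')|
\qquad(t,t'\in I).
\end{equation}
In particular, the left side of \eqref{eq:cov} is $O(1+\delta)$. Since
$\delta^2\le\Delta$, the theorem holds whenever $\Delta$ exceeds a fixed
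positive constant. We may therefore assume that $\Delta$ is small, and in
particular that $\delta\le1$. For $t\in I$ put
\[
\hat t:=t-\hat Q(t)/f(t).
\]

\noindent\textbf{Step 1.} We evaluate $\hat F(\hat t)$. On the event
$\mathcal E$ of Theorem \ref{thm:boot}, the second bound of
Lemma \ref{lem:ratio} gives $|\hat t-t|\lesssim\delta/\sqrt\ell$. The first
bound gives $|f'|\lesssim\ell$ and $|\hat Q'|\lesssim\delta\sqrt\ell$ on all
of $\R$. By Taylor's formula,
\[
F(\hat t)=F(t)-\hat Q(t)+O(\delta^2),\qquad
\hat Q(\hat t)=\hat Q(t)+O(\delta^2).
\]
Hence, for a constant $C_*>0$ depending only on $\lambda$, $\eps$ and $b_w$,
\begin{equation}\label{eq:newton}
|\hat F(\hat t)-F(t)|\le C_*\Delta\qquad\text{on }\mathcal E,
\text{ for all }t\in I .
\end{equation}

\noindent\textbf{Step 2.} We evaluate $P(T_n\le\hat t)$. Set
$M:=\Psi_2(t)/(2f(t))$ and $t':=t-\gamma Q(t)/f(t)$. Both are non-random, and
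\[
\{T_n\le\hat t\}=\{T_n+\langle M,\ol{X^2}-\Sigma\rangle\le t'\}.
\]
By Lemma \ref{lem:ratio}, $\|M\|_1\lesssim\sqrt\ell$ and
$|t'-t|\lesssim\delta/\sqrt\ell$. The function
$Q+\langle K\otimes\one,M\otimes\Psi_2\rangle$ equals $Q(t)+R(t)$ at $t$, and
its derivative is $O(\delta\sqrt\ell)$ on $\R$. Also
$F(t')=F(t)-\gamma Q(t)+O(\delta^2)$. So Theorem \ref{thm:data}, applied at
$t'$, gives
\begin{equation}\label{eq:prob}
P(T_n\le\hat t)=F(t)+H(t)+O(\Delta)\qquad(t\in I).
\end{equation}

\noindent\textbf{Step 3.} We bracket the bootstrap quantile. Let
$p=1-\alpha\in(\eps,1-\eps)$. We may assume $2C_*\Delta\le\eps/2$, so that
$t_\pm:=F^{-1}(p\pm2C_*\Delta)$ lie in $I$. On $\mathcal E$,
\eqref{eq:newton} gives $\hat F(\hat t_-)<p<\hat F(\hat t_+)$, and therefore
$\hat t_-<\hat c_p\le\hat t_+$. Consequently,
\[
P(T_n\le\hat t_-)-P(\mathcal E^c)\le P(T_n<\hat c_p)
\le P(T_n\le\hat t_+)+P(\mathcal E^c).
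\]
By \eqref{eq:prob}, \eqref{eq:H} and $P(\mathcal E^c)\lesssim1/n$, both outer
expressions equal $p+H(c_p^G)+O(\Delta)$. Passing to the complementary event
proves \eqref{eq:cov}.\qed

\subsection{Proof of Corollary \ref{cor:koike}}

Lemma \ref{lem:gauss} with $r=1$ and $u=\log d$ gives
$\sup f\lesssim\sqrt{\log d}$. By Chebyshev's inequality,
\[
\frac34\le P\bigl(|Z^\vee-\E Z^\vee|\le2\sqrt{\Var[Z^\vee]}\bigr)
\le4\sqrt{\Var[Z^\vee]}\,\sup f\lesssim\varsigma_d .
\]
Since $\sigma_*=1$, the ratio $\varsigma_d/\sigma_*$ is bounded below by a
positive universal constant, and the corollary follows from
Theorem \ref{thm:cov}.\qed

\appendix

\section{Technical tools}

\subsection{Derivatives of the Gaussian distribution function}

\begin{lemma}\label{lem:gauss}
Let $G$ be the distribution function of $N(0,\Sigma)$, where $\Sigma-I_d$ is
positive semidefinite. For every integer $r\ge1$, $u\ge\log d$ and
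$x\in\R^d$,
\[
\|\nabla^rG(x)\|_1\le C_ru^{r/2}\bigl\{G(x+u^{-1/2}\one)-G(x)+e^{-u}\bigr\}
\le2C_ru^{r/2},
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Since $N(0,\Sigma)=N(0,I_d)*N(0,\Sigma-I_d)$, the function $G$ is an average
of translates of $\prod_j\Phi(x_j)$. The inequality is preserved by such
averaging, so we may take $G(x)=\prod_j\Phi(x_j)$.

Put $a=u^{-1/2}\le1$. We claim that, for a small $c\in(0,1]$ depending only
on $r$,
\begin{equation}\label{eq:scalar}
\sum_{k=1}^r(ca)^k|\Phi^{(k)}(y)|\le\Phi(y+a)-\Phi(y)+e^{-2u}\qquad(y\in\R).
\end{equation}
With constants depending only on $r$, we have
$|\Phi^{(k)}(y)|\lesssim(1+|y|)^{k-1}\phi(y)$. If $|y|\le3/a$, the left side
of \eqref{eq:scalar} is therefore $O(ca\phi(y))$, whereas
$\Phi(y+a)-\Phi(y)\ge e^{-4}a\phi(y)$. If $|y|>3/a$, the left side is
$O(ce^{-y^2/4})=O(ce^{-2u})$. This proves the claim.

Each partial derivative of order $r$ occurs at most $r!$ times in the array
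$\nabla^rG$. Expanding the products below and using \eqref{eq:scalar}, we get
\begin{align*}
G(x)+\frac{(ca)^r}{r!}\|\nabla^rG(x)\|_1
&\le\prod_{j=1}^d\sum_{k=0}^r(ca)^k|\Phi^{(k)}(x_j)|
\le\prod_{j=1}^d\bigl(\Phi(x_j+a)+e^{-2u}\bigr)\\
&\le G(x+a\one)+(1+e^{-2u})^d-1 .
\end{align*}
As $d\le e^u$, we have $(1+e^{-2u})^d-1\le2e^{-u}$, and the lemma follows.
\end{proof}

\subsection{Moments of sums of sub-Weibull variables}

\begin{lemma}\label{lem:moment}
Let $k\ge1$ and $a>0$. If $\eta_1,\dots,\eta_n$ are independent and
$\|\eta_i\|_{L^p}\le ap^k$ for all $i$ and $p\ge1$, then
\[
\Bigl\|\sum_{i=1}^n(\eta_i-\E\eta_i)\Bigr\|_{L^p}\le C_ka\,(\sqrt{np}+p^k)
\qquad(p\ge1),
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
We may assume that the $\eta_i$ are centered, $a=1$, and $p$ is an even
integer. Monomials containing some $\eta_i$ exactly once have mean zero, so
\[
\E\Bigl(\sum_i\eta_i\Bigr)^p\le\sum_{m=1}^{p/2}\
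\sum_{\substack{p_1+\dots+p_m=p\\ p_1,\dots,p_m\ge2}}
\binom nm\,p!\prod_{j=1}^m\frac{p_j^{kp_j}}{p_j!}.
\]
There are at most $2^p$ terms. We have $p!\le p^p$,
$p_j^{p_j}\le e^{p_j}p_j!$, and
\[
\binom nm\le\frac{n^m}{m!}\le e^p\Bigl(\frac np\Bigr)^m,\qquad
\prod_jp_j^{p_j}\le p^{p-2m}\prod_jp_j^2\le4^pp^{p-2m}.
\]
Hence each term is at most
$(e^24^{k-1})^p(np)^mp^{k(p-2m)}\le(e^24^{k-1})^p(\sqrt{np}+p^k)^p$.
\end{proof}

\end{document}
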